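# A short proof of asymptotic normality for three block likelihood estimators in first-order Gaussian autoregressions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Caragea and Smith (2007) studied the big blocks, small blocks and hybrid estimators for a stationary Gaussian AR(1) series and its product analogue on a lattice, with zero mean, known innovation variance and fixed block size. Their principal result is that each estimating equation has a consistent root, which is asymptotically normal with the sandwich variance. We give a short, self-contained proof in every lattice dimension. It covers every consistent root, including the minimizer over any compact interval that has the true value in its interior. The central limit theorem for quadratic forms used in the original argument (their Theorem 2) is false as printed. We give a counterexample and prove the classical necessary and sufficient condition that should replace it.

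*AMS subject classification:* 62F12; 62M10; 62M30; 60F05

*Keywords:* Block likelihood; Information sandwich; Gaussian quadratic forms; Lattice autoregression

## 1. Introduction

Let $X\sim\mathcal N(0,\Sigma(\phi))$ be a vector of $N$ observations. Up to a constant, its negative log-likelihood is $\ell(X;\Sigma(\phi))$, where

$$\ell(y;W)=\tfrac12\log|W|+\tfrac12\,y^TW^{-1}y. \tag{1}$$

For a large unstructured covariance matrix this is expensive to evaluate. Vecchia [13] and Stein et al. [12] therefore work with products of low-dimensional conditional densities. Caragea and Smith [5,6] partition the data into blocks and consider three criteria:

1. The *big blocks* criterion is the exact negative log-likelihood of the block means.
2. The *small blocks* criterion is the sum of the negative log-likelihoods of the separate blocks.
3. The *hybrid* criterion adds to the first the negative log-likelihood of each block given its own mean.

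The principal result of [6] concerns first-order autoregressions in one and two dimensions, with known innovation variance and a growing number of blocks of fixed size. It asserts that each criterion has a consistent stationary point, asymptotically normal with the sandwich variance. The argument expands each of the six scores in white noise and then appeals to a central limit theorem for quadratic forms [6, Theorem 2].

**That central limit theorem is false as printed, so it cannot be proved in its stated form.** Section 2.3 gives a counterexample and a sharp replacement. The replacement is classical: see Rotar' [11] and de Jong [8] for the limit theory of quadratic forms, and [4] for a recent account. The conclusion about the estimators is nevertheless true, and we prove it without further hypotheses (Theorems 3 and 4).

The closest general argument we know is that of Bachoc [1,2] for exact maximum likelihood, a subject that goes back to Mardia and Marshall [10]. We take three devices from it: bounding matrix norms by row sums, bounding Kullback–Leibler divergence below by Frobenius distance, and diagonalizing the score. That argument allows a vector parameter. It assumes three derivatives and both global and local identifiability, and it passes through a uniform law of large numbers and convergence of the random Hessian. For pairwise likelihoods, Bevilacqua and Gaetan [3] obtain normality assuming that both factors of the sandwich are nondegenerate. Chua et al. [7] give closed-form efficiencies of composite likelihoods in one dimension.

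Three observations shorten the proof here.

* The parameter is scalar, so one integral bound, the elementary Sobolev inequality on an interval, gives both consistency and the linearization of the score. No compactness argument, third derivative or limit theorem for the Hessian is needed.
* One lower bound on the expected criterion gives identifiability and the nondegeneracy of both factors of the sandwich.
* The hybrid criterion inherits that lower bound from the big blocks criterion by Jensen's inequality. Its conditional covariance matrices are never computed.

No white noise coefficients appear. All the variances come from a single trace formula, of the kind familiar for quadratic estimating equations.

Section 2 develops the method. Section 3 applies it to time series, and Section 4 treats lattices and identifies the limiting variance. Section 5 discusses the scope of the results.

## 2. The method

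We write $\|A\|$ for the operator norm and $\|A\|_F$ for the Frobenius norm. A prime denotes differentiation in $\phi$. The positive constants $c,C$ may change from line to line, but do not depend on $N$ or on the running value of $\phi$. Estimators are understood to be measurable.

We use two elementary facts about a symmetric matrix $A$. First, $\|A\|$ is at most the largest absolute row sum. Second, if $\xi$ is a standard normal vector, then $\xi^TA\xi$ has mean $\operatorname{tr}A$ and variance $2\|A\|_F^2$.

### 2.1. The sandwich formula

Let $J$ be a compact interval with the true value $\phi_0$ in its interior, and put $\Sigma_0=\Sigma(\phi_0)$. Consider a criterion

$$p(\phi)=g(\phi)+\tfrac12X^TQ(\phi)X, \tag{2}$$

where $g,Q,\Sigma$ are nonrandom and twice continuously differentiable, $Q$ is symmetric and $\Sigma$ is positive definite. Put $m(\phi)=E_{\phi_0}p(\phi)$. A *consistent root* is an estimator $\hat\phi$ such that $\hat\phi\to\phi_0$ in probability and $P\{p'(\hat\phi)=0\}\to1$.

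**Theorem 1.** *Suppose that, for all large $N$ and all $\phi\in J$:*

(C1) *the matrices $\Sigma^{-1},\Sigma,\Sigma',\Sigma'',Q',Q''$ have operator norm at most $C$;*

(C2) $E_\phi\,p'(\phi)=0$;

(C3) $m(\phi)-m(\phi_0)\ge cN(\phi-\phi_0)^2$.

*With all matrices evaluated at $\phi_0$, define*

$$H_N=-\tfrac12\operatorname{tr}(Q'\Sigma'),\qquad V_N=\tfrac12\operatorname{tr}\{(Q'\Sigma)^2\}. \tag{3}$$

*Then:*

(a) *for large $N$, $H_N=E\,p''(\phi_0)$ and $V_N=\operatorname{Var}p'(\phi_0)$, and both lie between $cN$ and $CN$;*

(b) *any minimizer of $p$ over $J$ is a consistent root;*

(c) *every consistent root satisfies $H_NV_N^{-1/2}(\hat\phi-\phi_0)\xrightarrow{d}\mathcal N(0,1)$.*

**Proof of (a).** Condition (C2) says that $g'=-\frac12\operatorname{tr}(Q'\Sigma)$. Hence, by (C1) and $|\operatorname{tr}A|\le N\|A\|$,

$$m'(\phi)=-\tfrac12\operatorname{tr}\{Q'(\phi)(\Sigma(\phi)-\Sigma_0)\}=H_N(\phi-\phi_0)+O\big(N(\phi-\phi_0)^2\big) \tag{4}$$

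uniformly on $J$. Thus $m'(\phi_0)=0$ and $H_N=m''(\phi_0)=E\,p''(\phi_0)$. Now (C3) gives $H_N\ge cN$, and (C1) gives $H_N,V_N\le CN$.

Write $Z=p-m$ and $X=\Sigma_0^{1/2}\xi$. For $j=1,2$,

$$Z^{(j)}(\phi)=\xi^TA_j(\phi)\xi-\operatorname{tr}A_j(\phi),\qquad A_j(\phi)=\tfrac12\Sigma_0^{1/2}Q^{(j)}(\phi)\Sigma_0^{1/2}, \tag{5}$$

and $\|A_j(\phi)\|\le C$. In particular, $\operatorname{Var}p'(\phi_0)=2\|A_1(\phi_0)\|_F^2=V_N$. By the Cauchy–Schwarz inequality,

$$cN\le H_N=-\operatorname{tr}\{A_1(\phi_0)\,\Sigma_0^{-1/2}\Sigma'(\phi_0)\Sigma_0^{-1/2}\}\le C\sqrt{NV_N},$$

so $V_N\ge cN$. ∎

### 2.2. Consistency and asymptotic normality

**Proof of (b) and (c).** Let $R\ge0$ be defined by

$$R^2=\int_J\{Z'(\phi)^2+Z''(\phi)^2\}\,d\phi .$$

By (5), the integrand has expectation at most $CN$, so $R=O_p(\sqrt N)$. The Cauchy–Schwarz inequality gives, simultaneously for all $\phi\in J$,

$$|Z(\phi)-Z(\phi_0)|\le R|\phi-\phi_0|^{1/2},\qquad |Z'(\phi)-Z'(\phi_0)|\le R|\phi-\phi_0|^{1/2}. \tag{6}$$

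Write $\delta=\hat\phi-\phi_0$. If $\hat\phi$ minimizes $p$ over $J$, then

$$cN\delta^2\le m(\hat\phi)-m(\phi_0)\le Z(\phi_0)-Z(\hat\phi)\le R|\delta|^{1/2}.$$

Therefore $\delta\to0$ in probability. With probability tending to one, $\hat\phi$ is then interior to $J$ and so is a zero of $p'$. This proves (b).

Now let $\hat\phi$ be any consistent root. By (4), (6) and (a), with probability tending to one,

$$0=m'(\hat\phi)+Z'(\hat\phi)=H_N\delta\,\{1+o_p(1)\}+Z'(\phi_0)+o_p(\sqrt N).$$

Divide by $\sqrt{V_N}\ge c\sqrt N$. Since $\|A_1(\phi_0)\|\le C$ and $V_N\to\infty$, Theorem 2 below shows that $Z'(\phi_0)/\sqrt{V_N}$ is asymptotically standard normal. This proves (c). ∎

### 2.3. Gaussian quadratic forms

Let $\xi_i$ be independent standard normal variables on a finite or countable index set. Let $A_N$ be a real symmetric matrix with $0<\|A_N\|_F<\infty$, and put

$$T_N=\sum_{i,j}(A_N)_{ij}\,(\xi_i\xi_j-E\xi_i\xi_j),\qquad v_N=\operatorname{Var}T_N=2\|A_N\|_F^2 .$$

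Infinite sums are taken in $L^2$. Theorem 1 uses only the "if" part of the following result, and only for finite matrices.

**Theorem 2.** *$T_N/\sqrt{v_N}\xrightarrow{d}\mathcal N(0,1)$ if and only if $\|A_N\|^2/v_N\to0$.*

**Proof.** Rescale so that $v_N=1$, and put $\rho=\|A_N\|$. Write $A_N=\sum_j\lambda_ju_ju_j^T$ with the $u_j$ orthonormal, so that $\sum_j\lambda_j^2=\frac12$. Then $T_N=\sum_j\lambda_j(\eta_j^2-1)$, where the $\eta_j=u_j^T\xi$ are independent standard normal. This also holds for infinite matrices, since $A_N\mapsto T_N$ is linear and continuous from the Frobenius norm to $L^2$. The characteristic function of $T_N$ is therefore

$$\psi_N(t)=\prod_je^{-it\lambda_j}(1-2it\lambda_j)^{-1/2}.$$

If $|t|\rho\le\frac14$, the $j$th factor has logarithm $-t^2\lambda_j^2+O(|t\lambda_j|^3)$. So $\psi_N(t)=\exp\{-t^2/2+O(|t|^3\rho)\}$, which proves sufficiency.

Conversely, applying $1+x\le e^x$ to all factors but the largest gives

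$$|\psi_N(1)|^{-4}=\prod_j(1+4\lambda_j^2)\le e^2(1+4\rho^2)e^{-4\rho^2}.$$

Under a standard normal limit the left side tends to $e^2$. Since $(1+x)e^{-x}$ decreases strictly from $1$ on $[0,\infty)$, this forces $\rho\to0$. ∎

**A counterexample to [6, Theorem 2].** That theorem concerns $S_N=\sum_{i\le j}a_{N,i,j}\xi_i\xi_j$, with variance $v_N$. It claims a normal limit for the standardized $S_N$ whenever

$$\max_i a_{N,i,i}^2/v_N\to0\qquad\text{and}\qquad\max_k\sum_{i<k}a_{N,i,k}^2/v_N\to0. \tag{7}$$

Take $S_N=(\xi_1+\dots+\xi_N)^2$, a standard example of a non-normal limit (compare [4, Section 1]). The diagonal coefficients are $1$, the others are $2$, and $v_N=2N^2$. The two quantities in (7) equal $1/(2N^2)$ and $2(N-1)/N^2$, so both tend to zero. Yet the standardized $S_N$ has the law of $(\chi_1^2-1)/\sqrt2$ for every $N$.

The same example satisfies the symmetric condition (A3) of [6]. The martingale central limit theorem cited there also requires the summed conditional variances to converge to a constant, and (7) does not ensure this. By Theorem 2, a valid condition on the rows is $\max_k(\sum_i|(A_N)_{ik}|)^2/v_N\to0$.

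### 2.4. A bound for Gaussian likelihoods

The following standard inequality (compare [2, (12)]) will supply (C3).

**Lemma.** *Let $Y\sim\mathcal N(0,W_0)$, and let the symmetric matrices $W,W_0$ have all eigenvalues in $[\alpha,\beta]$, where $\alpha>0$. Then*

$$E\,\ell(Y;W)-E\,\ell(Y;W_0)\ge\frac{\alpha^2}{4\beta^4}\,\|W-W_0\|_F^2 .$$

**Proof.** The left side equals $\frac12\sum_j(\mu_j-1-\log\mu_j)$, where the $\mu_j\in(0,\beta/\alpha]$ are the eigenvalues of $W^{-1/2}W_0W^{-1/2}$. On this range Taylor's theorem gives $\mu-1-\log\mu\ge\frac12(\alpha/\beta)^2(\mu-1)^2$. Finally,

$$\sum_j(\mu_j-1)^2=\|W^{-1/2}(W_0-W)W^{-1/2}\|_F^2\ge\beta^{-2}\|W-W_0\|_F^2.\qquad∎$$

## 3. Application to the one-dimensional autoregression

Let $X_{i+1}=\phi X_i+\varepsilon_{i+1}$ be stationary, with $|\phi|<1$ and independent centered normal innovations. Their variance is known, and we rescale it to one. The covariance matrix of $n$ consecutive observations is

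$$U_n=(u_{i-j})_{1\le i,j\le n},\qquad u_k=\frac{\phi^{|k|}}{1-\phi^2}.$$

Divide $N=BK$ observations into consecutive blocks $X_{[1]},\dots,X_{[B]}$ of length $K$. Then $\Sigma=U_N$, and each block has covariance matrix $G=U_K$. Put

$$e=K^{-1/2}(1,\dots,1)^T,\qquad M=I_B\otimes e^T,\qquad W=M\Sigma M^T .$$

The rows of $M$ are orthonormal, and $MX$ lists the block means multiplied by $\sqrt K$. Up to additive constants, the big blocks, small blocks and hybrid criteria are

$$p_1=\ell(MX;W),\qquad p_2=\sum_b\ell(X_{[b]};G),\qquad p_3=p_1+p_2-\sum_b\ell(e^TX_{[b]};e^TGe). \tag{8}$$

To see the last formula, recall that [6] uses the conditional density of $K-1$ observations of a block given its mean. These observations and the mean together form an invertible linear image of the block, by a map free of $\phi$. The conditional density is therefore a constant times the density of the block divided by that of its mean.

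Each criterion has the form (2), with

$$Q_1=M^TW^{-1}M,\qquad Q_2=I_B\otimes G^{-1},\qquad Q_3=Q_1+Q_2-\frac{M^TM}{e^TGe}. \tag{9}$$

**Theorem 3.** *Fix $K\ge2$ and a compact interval $J\subset(-1,1)$ with $\phi_0$ in its interior, and let $B\to\infty$. Then conclusions (a)–(c) of Theorem 1 hold for each of $p_1,p_2,p_3$.*

The proof checks (C1) and (C2) for all three criteria together, and then (C3) for each.

### 3.1. Conditions common to the three estimators

Choose $r$ with $\max_J|\phi|<r<1$. On $J$,

$$|u_k|+|u_k'|+|u_k''|\le Cr^{|k|}. \tag{10}$$

Row sums thus bound $\|U_n\|$, $\|U_n'\|$ and $\|U_n''\|$ uniformly in $n$. The Markov factorization of the density gives

$$x^TU_n^{-1}x=(1-\phi^2)x_1^2+\sum_{i<n}(x_{i+1}-\phi x_i)^2\le4|x|^2 .$$

So $\Sigma$ and $G$ have eigenvalues in a fixed interval $[\alpha,\beta]\subset(0,\infty)$, and their first two derivatives are bounded. The same holds for $W$ and $e^TGe$, because $M$ and $e^T$ have orthonormal rows. By the identity $(A^{-1})'=-A^{-1}A'A^{-1}$, the first two derivatives of their inverses are bounded too. In view of (9), this proves (C1).

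Each $p_j$ is, up to a constant, a sum of exact marginal or conditional negative log-densities. By Jensen's inequality, the expectation of each such term under any parameter value in $(-1,1)$ is minimized at that value. Differentiating the expectation of (2) at this minimum proves (C2).

### 3.2. Big blocks estimator

Summing covariances between two blocks gives $W_{b,b+1}=a(\phi)$ and $W_{b,b+2}=\phi^Ka(\phi)$, where

$$a(\phi)=\phi\,h(\phi),\qquad h(\phi)=\frac{(1+\phi+\dots+\phi^{K-1})^2}{K(1-\phi^2)}>0. \tag{11}$$

Consider the curve $\Gamma(\phi)=(a(\phi),\phi^Ka(\phi))$. It is injective: the first coordinate has the sign of $\phi$, and when it is nonzero the ratio of the coordinates is $\phi^K$. Its derivative never vanishes. Indeed, $\Gamma'=0$ would give $a'=0$ and $K\phi^{K-1}a=0$, hence $\phi=0$, whereas $a'(0)=h(0)>0$.

It follows that $|\Gamma(\phi)-\Gamma(\phi_0)|/|\phi-\phi_0|$ extends to a positive continuous function on $J$, and so is bounded below. For $B\ge3$, each coordinate of $\Gamma$ occurs at least $B/3$ times in $W$. The Lemma now gives (C3):

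$$E\,p_1(\phi)-E\,p_1(\phi_0)\ge cB\,|\Gamma(\phi)-\Gamma(\phi_0)|^2\ge cN(\phi-\phi_0)^2 .$$

This argument works for every $K\ge1$ and every smooth positive $h$.

### 3.3. Small blocks estimator

Put $\Delta=G(\phi)-G(\phi_0)$. Since $G_{12}=\phi G_{11}$ and $G_{11}\ge1$,

$$|\phi-\phi_0|\le|\phi-\phi_0|\,G_{11}(\phi)=|\Delta_{12}-\phi_0\Delta_{11}|\le2\|\Delta\|_F .$$

Applying the Lemma to each of the $B$ blocks gives (C3).

### 3.4. Hybrid estimator

The difference $p_3-p_1$ is a sum of exact conditional negative log-densities, so its expectation is minimized at $\phi_0$. Hence

$$E\,p_3(\phi)-E\,p_3(\phi_0)\ge E\,p_1(\phi)-E\,p_1(\phi_0),$$

and (C3) follows from Section 3.2. This completes the proof of Theorem 3. ∎

### 3.5. A remark on uniqueness

For small blocks in one dimension, [6] also uses monotonicity of the score to obtain consistency of the global minimizer. This case is covered as well. From $|U_K|=(1-\phi^2)^{-1}$ and the quadratic form in Section 3.1,

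$$\frac{d^2}{d\phi^2}\,\ell(x;U_K)=\frac{1+\phi^2}{(1-\phi^2)^2}+\sum_{i=2}^{K-1}x_i^2>0 .$$

So $p_2$ is strictly convex, and the root supplied by Theorem 3 is its minimizer over all of $(-1,1)$.

## 4. Application to autoregressions on a lattice

Let $X$ be a centered Gaussian field on an $N_1\times\dots\times N_d$ lattice, with

$$\Sigma=U_{N_1}\otimes\dots\otimes U_{N_d},\qquad N_i=B_iK_i .$$

The case $d=2$ is the model of [6, Section 4], with the known innovation variance rescaled to one. There are $B=\prod B_i$ rectangular blocks of $K=\prod K_i$ sites, each with covariance matrix $G=U_{K_1}\otimes\dots\otimes U_{K_d}$. When the sites are listed block by block, (8) and (9) hold unchanged.

To describe the limiting variance, extend the field stationarily to $\mathbb Z^d$ and define the $K\times K$ matrices

$$F(\omega)=\sum_{b\in\mathbb Z^d}\operatorname{Cov}(X_{[b]},X_{[0]})\exp(-i\,b\cdot\omega),$$

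$$q_1=\frac{ee^T}{e^TFe},\qquad q_2=G^{-1},\qquad q_3=q_1+q_2-\frac{ee^T}{e^TGe}.$$

Let $\langle\cdot\rangle$ denote the average over $\omega\in[0,2\pi]^d$.

**Theorem 4.** *Fix $d\ge1$, block sides $K_1,\dots,K_d$ with $K\ge2$, and a compact interval $J\subset(-1,1)$ with $\phi_0$ in its interior. Let $j\in\{1,2,3\}$.*

(i) *As $B\to\infty$, conclusions (a)–(c) of Theorem 1 hold for $p_j$.*

(ii) *If every $B_i\to\infty$, then every consistent root $\hat\phi_j$ satisfies*

$$\sqrt N(\hat\phi_j-\phi_0)\xrightarrow{d}\mathcal N(0,\tau_j^2),\qquad \tau_j^2=\frac{2K\,\langle\operatorname{tr}\{(q_j'F)^2\}\rangle}{\langle\operatorname{tr}(q_j'F')\rangle^2}\bigg|_{\phi=\phi_0}\in(0,\infty). \tag{12}$$

### 4.1. The three estimators

**Proof of (i).** Eigenvalues and operator norms multiply under Kronecker products. Together with the product rule, this extends the bounds of Section 3.1 to the present $\Sigma$ and $G$. Conditions (C1) and (C2) follow as before.

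For big blocks, once $B>2^d$ there is a direction $i$ with $B_i\ge3$. Take two blocks that are one or two steps apart in that direction and aligned in the others. The corresponding entries of $W$ are $a(\phi)$ and $\phi^{K_i}a(\phi)$. Here $a$ is as in (11), with $K_i$ in place of $K$ and with $h$ multiplied by the smooth positive function $\prod_{l\ne i}K_l^{-1}\mathbf 1^TU_{K_l}\mathbf 1$. Each entry occurs at least $B/3$ times, so Section 3.2 applies. There are only $d$ choices of direction, so the constant is uniform.

For small blocks, use Section 3.3 with two adjacent sites of a block as the indices $1,2$. Section 3.4 needs no change. ∎

### 4.2. The limiting variance

Part (i) already justifies the finite-sample sandwich $V_N/H_N^2$, which is the quantity evaluated in [6]. To find its limit we use the usual comparison of Toeplitz and circulant matrices (see Gray [9]).

**Proof of (ii).** Let $\tilde U_n$ be the circulant matrix with entries $\sum_{l\in\mathbb Z}u_{s-t+ln}$. Its eigenvalues are $|1-\phi\exp(2\pi ik/n)|^{-2}\ge\frac14$, and row sums bound $\|\tilde U_n\|$ and $\|\tilde U_n'\|$.

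By (10), the $(s,t)$ entries of $\tilde U_n-U_n$ and of its derivative are $O(r^{n-|s-t|})$. At most $2k$ entries have $n-|s-t|=k$, so both matrices have bounded Frobenius norm. Put $\tilde\Sigma=\bigotimes_i\tilde U_{N_i}$. Replacing one factor at a time gives

$$\|\tilde\Sigma-\Sigma\|_F+\|\tilde\Sigma'-\Sigma'\|_F\le C\sum_i\sqrt{N/N_i}=o(\sqrt N).$$

Define $\tilde Q_j$ by (9), with $\tilde\Sigma$ in place of $\Sigma$ and with $G$ unchanged. The identities

$$Q_1-\tilde Q_1=Q_1(\tilde\Sigma-\Sigma)\tilde Q_1,\qquad Q_1'=-Q_1\Sigma'Q_1,\qquad \tilde Q_1'=-\tilde Q_1\tilde\Sigma'\tilde Q_1$$

show that $\|\tilde Q_j'-Q_j'\|_F=o(\sqrt N)$ for each $j$. Since $|\operatorname{tr}(AD)|\le\sqrt N\|A\|\|D\|_F$, substituting $\tilde\Sigma$ and $\tilde Q_j$ changes the traces in (3) by $o(N)$.

The discrete Fourier transform in the block index makes $\tilde\Sigma$ and $\tilde Q_j$ block diagonal. Their diagonal blocks are $F(\omega)$ and $q_j(\omega)$, at the $B$ frequencies with $\omega_i\in(2\pi/B_i)\{0,\dots,B_i-1\}$. In particular $F\ge4^{-d}I_K$ at these frequencies, and hence everywhere by continuity. The traces divided by $B$ are thus Riemann sums of continuous functions, and

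$$\frac{H_N}{N}\to-\frac{\langle\operatorname{tr}(q_j'F')\rangle}{2K},\qquad \frac{V_N}{N}\to\frac{\langle\operatorname{tr}\{(q_j'F)^2\}\rangle}{2K}.$$

Both limits are positive by conclusion (a), and conclusion (c) gives (12). ∎

## 5. Discussion and concluding remarks

The consistency and asymptotic normality claimed in [6] survive the failure of its Theorem 2. The reason is that the score matrices have bounded operator norm while the score variances grow like $N$. The multiple sums of [6] are expansions of $\operatorname{Var}p'(\phi_0)$ and $E\,p''(\phi_0)$. Formulas (3) and (9) give both quantities as finite traces, with no series to truncate.

The general consistency statement in [6] is the existence of a consistent root. We obtain the stronger statement that minimization over any compact interval with $\phi_0$ in its interior produces one. Apart from Section 3.5, we make no claim about minimizers over the whole open interval $(-1,1)$.

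The block size is fixed throughout, and inequality (6) relies on the parameter being scalar. Both restrictions are part of the autoregressive setting of [6]. Growing blocks or vector parameters would need further estimates.

## References

[1] F. Bachoc, Asymptotic analysis of the role of spatial sampling for covariance parameter estimation of Gaussian processes, J. Multivariate Anal. 125 (2014) 1–35.

[2] F. Bachoc, Asymptotic analysis of maximum likelihood estimation of covariance parameters for Gaussian processes: an introduction with proofs, 2020, arXiv:2009.07002.

[3] M. Bevilacqua, C. Gaetan, Comparing composite likelihood methods based on pairs for spatial Gaussian random fields, Stat. Comput. 25 (2015) 877–892.

[4] B.B. Bhattacharya, S. Das, S. Mukherjee, S. Mukherjee, Fluctuations of quadratic chaos (also circulated as: Asymptotic distribution of random quadratic forms), 2022, arXiv:2203.02850.

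[5] P.C. Caragea, R.L. Smith, Approximate likelihoods for spatial processes, Preprint, 2006.

[6] P.C. Caragea, R.L. Smith, Asymptotic properties of computationally efficient alternative estimators for a class of multivariate normal models, J. Multivariate Anal. 98 (2007) 1417–1440.

[7] N.J.Y. Chua, F.K.C. Hui, A.H. Welsh, On the efficiency of composite likelihood estimation for Gaussian spatial processes, Statist. Sinica 34 (2024) 547–565.

[8] P. de Jong, A central limit theorem for generalized quadratic forms, Probab. Theory Related Fields 75 (1987) 261–277.

[9] R.M. Gray, Toeplitz and circulant matrices: a review, Found. Trends Commun. Inf. Theory 2 (2006) 155–239.

[10] K.V. Mardia, R.J. Marshall, Maximum likelihood estimation of models for residual covariance in spatial regression, Biometrika 71 (1984) 135–146.

[11] V.I. Rotar', Some limit theorems for polynomials of second order, Teor. Veroyatnost. i Primenen. 18 (1973) 527–534.

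[12] M.L. Stein, Z. Chi, L.J. Welty, Approximating likelihoods for large spatial data sets, J. Roy. Statist. Soc. B 66 (2004) 275–296.

[13] A.V. Vecchia, Estimation and model identification for continuous spatial processes, J. Roy. Statist. Soc. B 50 (1988) 297–312.
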